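# Second-order differentiability of probability functions with joint and infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a Gaussian random element, of finite or infinite dimension, satisfies a compact family of nonlinear inequalities depending on a decision vector. We prove that it is twice continuously differentiable under exponential growth conditions, the existence of an outward vector field, and conditions on pairs of nearly active constraints. Convexity is not required. The Hessian is an infimum of explicit boundary integrals that involve one active constraint at a time. For monotone or convex pointwise constraints on a Gaussian field of regularity ν, subject to growth and nondegeneracy bounds, it suffices that the first derivatives of the constraint be Hölder continuous with an exponent above min(ν,2)/2. This threshold cannot be lowered. We also treat finite-dimensional convex systems with bounded feasible sets under a rank condition, and a class of semilinear elliptic state constraints.

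## 1 Introduction

Let $\xi$ be a Gaussian random element and $(g_t)_{t\in T}$ a family of real functions of a decision $x\in\mathbb R^n$ and of $\xi$. The associated probability function is
$$\varphi(x):=\mathbb P[\,g_t(x,\xi)\le 0\ \text{ for all } t\in T\,].\tag{1}$$
A lower bound on $\varphi$ is called a joint probabilistic constraint when $T$ is finite, and a probust constraint when $T$ is infinite [13, 19]. Typical examples are keeping a reservoir within its bounds over a planning period [18], or the state of a partial differential equation below a threshold throughout a region [9, 21]. Before discretization, $T$ is then a continuum and $\xi$ is a random field.

Second-order optimality conditions and Newton-type methods require the Hessian of $\varphi$. Building on [16], van Ackooij and Malick [20] proved that $\varphi$ is $C^2$ for a single smooth inequality that is convex in a finite-dimensional Gaussian vector, under growth conditions. With several inequalities, $\max_t g_t$ has kinks and their argument does not apply. Their formula, evaluated at the active inequality, gives a wrong value in general.

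The theory for systems is mostly of first order; see [15, 17, 19], and [21] for sampled functions with infinite-dimensional noise. Higher derivatives are available for nondegenerate finite linear systems [8, 18], and when a smooth change of variables removes $x$ from the domain of integration [12]. For a continuum of inequalities, the closest results concern Gaussian maxima and boundary crossing. Azaïs and Wschebor differentiate with respect to a constant level. They obtain $k$ derivatives for nondegenerate one-parameter processes with $C^{2k}$ paths [2]. For smooth fields they obtain the first derivative and indicate that their method yields the second [3]. Liang and Borovkov [11] obtain first derivatives with respect to the boundary for diffusions, and Liang [10] obtains Taylor expansions for Brownian motion along the Cameron–Martin space. We know of no general second-order theorem for infinitely many nonlinear inequalities.

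This paper proves such a theorem and gives a formula for the Hessian (Theorem 2). The index set is any compact metric space, the noise may be infinite-dimensional, and the inequalities need not be convex. The set of active constraints may be infinite, and the decision may move the constraints in directions outside the Cameron–Martin space. For pointwise constraints on a field of regularity $\nu$, we determine how rough these directions can be: the critical Hölder exponent is $\min(\nu,2)/2$ (Theorem 4). We do not decide what happens at the critical exponent itself.

The kinks contribute a semidefinite term to the Hessian. We bound a weighted trace of this term over directions of the noise by integration by parts, and then transfer the bound to directions of the decision. Several ingredients are classical. Smooth maxima are combined with Gaussian integration by parts in [5], semidefinite second derivatives are treated as measures in [6], and Gaussian surface measures are constructed in [1]. The idea of compensating a change of decision by a motion of the noise appears in [12, 15]. Here only an approximate compensation is needed.

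Section 2 states the assumptions and the main results, and Section 3 proves them. Section 4 applies them to finite-dimensional systems, random fields and a semilinear equation.

## 2 Second-order differentiability under growth and rank conditions

Let $U\subset\mathbb R^n$ be open and convex, $T$ a compact metric space, and $(Z,\|\cdot\|)$ a separable Banach space. We assume that $(x,z)\mapsto(g_t(x,z))_{t\in T}$ is of class $C^2$ from $U\times Z$ to $C(T)$. The symbol $D$ denotes the derivative in $(x,z)$, and $\mathbb R^n$ and $Z$ are regarded as subspaces of $\mathbb R^n\times Z$. We put
$$M(x)=\{z\in Z:\ g_t(x,z)\le0\text{ for all }t\in T\},$$
and call $t$ *active* at $z\in M(x)$ if $g_t(x,z)=0$. The letter $\Lambda$ stands for a function $Ce^{C\|z\|}$, where $C$ may change from line to line. A quantity bounded by such a function is called *moderate*.

The element $\xi$ is centered Gaussian in $Z$, with covariance $\Sigma:Z^*\to Z$ and Cameron–Martin space $H$. We use standard facts from [4]. The space $\Sigma Z^*$ is dense in $H$. Each $k\in H$ corresponds to a centered Gaussian variable $\hat k$ with variance $|k|_H^2$ and $\mathbb E[\hat k\xi]=k$. If $k=\Sigma\ell$, then $\hat k=\ell(\xi)$, and we identify $\hat k$ with $\ell$.

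A *regular field* is a map $k=\Sigma w$, where $w:Z\to Z^*$ is $C^1$ and $w,Dw$ are moderate. Its Gaussian divergence
$$\delta k(z)=\langle w(z),z\rangle-\mathbb E\langle Dw(z)\xi,\xi\rangle$$
is continuous and moderate. A *test function* is a locally Lipschitz function $\theta$ on $Z$ such that $\theta$ and its local Lipschitz constant are moderate. It is almost everywhere Gâteaux differentiable along $H$, and
$$\mathbb E[\partial_k\theta(\xi)]=\mathbb E[\theta(\xi)\,\delta k(\xi)].\tag{2}$$
A field is *cylindrical* if it is a finite sum $k=\sum\theta_ik_i$, where $k_i\in\Sigma Z^*$ and each $\theta_i$ is a bounded $C^1$ function, with bounded derivative, of finitely many elements of $Z^*$. In that case $\delta k=\sum(\theta_i\hat k_i-\partial_{k_i}\theta_i)$.

We also need to measure how well the noise distinguishes two constraints. Fix a seminorm $|\cdot|_0\le\|\cdot\|$ on $Z$. A finite or infinite sequence $(u_i)$ in $H$ is called *probing* if it contains an orthonormal basis of $H$ and
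$$K^2:=\sup_N\ \mathbb E\Big|\sum_{i\le N}\hat u_i\,u_i\Big|_0^2<\infty.\tag{3}$$
We fix such a sequence and set, for a linear form $\ell$ on $\mathbb R^n\times Z$,
$$[\ell]^2=\sum_i\ell(u_i)^2 .$$
One can always take $|\cdot|_0=\|\cdot\|$ and an orthonormal basis, because the sums in (3) are then conditional expectations of $\xi$. With this choice, $[\ell]$ is the standard deviation of $\ell(\xi)$. Larger sequences weaken the assumptions below, and they yield the sharp exponent in Section 4.2.

Finally, fix $\eta>0$ and a finite, possibly empty, set $T_0\subset T$. Our quantitative assumptions concern only the nearly active triples
$$\mathcal N=\{(x,z,t):\ -\eta\le g_t(x,z)\le0,\ \ g_s(x,z)\le 0\text{ for all }s\in T_0\}.$$

**Assumption 1 (growth conditions and outward field).**

(i) On $\mathcal N$, the derivatives $Dg_t$ and $D^2g_t$ are moderate, and for all $k,k'\in Z$,
$$|Dg_t(k)|\le\Lambda|k|_0,\qquad |D^2g_t[k,k']|\le\Lambda|k|_0\|k'\|.$$

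(ii) There is a regular field $e$ such that $\dot g_t:=Dg_t(e)\ge1/\Lambda$ on $\mathcal N$.

Part (ii) is a uniform Mangasarian–Fromovitz condition. Suppose that $\xi$ is nondegenerate in $\mathbb R^m$, that the $g_t$ are convex in $z$, and that $g_t(x,0)\le-2\eta$. Then it holds with $e(z)=z$, since $\dot g_t\ge g_t(x,z)-g_t(x,0)\ge\eta$.

A *difference form* at $(x,z)$ is a linear form
$$\ell=Dg_s(x,z)-\mu\,Dg_t(x,z),\qquad \mu>0,\quad (x,z,s),(x,z,t)\in\mathcal N .$$
The *rank* of $z\in M(x)$ is the dimension of the span of the active forms $Dg_t(x,z)$ restricted to $H$.

**Assumption 2 (conditions on pairs of constraints).**

(i) $|\ell(v)|\le\Lambda|v|\,[\ell]$ for every difference form $\ell$ and every $v\in\mathbb R^n$.

(ii) For $x\in U$ and $z\in M(x)$, the derivatives of any two distinct active constraints are linearly independent on $H$.

(iii) Let $x\in U$, let $z\in M(x)$ have rank at most two, and let $v\in\mathbb R^n$ and $\varepsilon>0$. Then there are $k\in H$ and a neighbourhood $N$ of the active set such that
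$$|\ell(v+k)|\le\varepsilon[\ell]$$
for all difference forms with $s,t\in N$ at all points near $(x,z)$.

Part (i) says that the decision separates two constraints no faster than the noise does. Part (iii) says that, near the active set, the effect of the decision can be approximately undone by a shift of the noise. No bound on that shift is required.

**Theorem 1 (Lipschitz gradient).** *Under Assumptions 1 and 2(i), $\varphi$ has a Lipschitz gradient on $U$. The Lipschitz constant depends only on the constants in these assumptions, on $K$, and on the law of $\xi$.*

In particular, the constant does not depend on the number of constraints. For the main result, put $c_t=Dg_t/\dot g_t$ on $\mathcal N$. For $V,W\in\mathbb R^n\times Z$, put
$$A_t(V,W)=\frac{D^2g_t}{\dot g_t}\big[V-c_t(V)e,\ W-c_t(W)e\big]+c_t(V)c_t(W)\big(\delta e+c_t(\partial_ee)\big).\tag{4}$$

**Theorem 2 (Second-order differentiability).** *Under Assumptions 1 and 2, $\varphi$ is twice continuously differentiable on $U$. For each $x\in U$ there is a unique finite measure $\sigma_x$ on $Z$ such that*
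$$\int\theta\,d\sigma_x=\mathbb E\big[\mathbf 1_{M(x)}(\xi)\,(\partial_e\theta-\theta\,\delta e)(\xi)\big]\tag{5}$$
*for all bounded Lipschitz $\theta$. For $\sigma_x$-almost every $z$, we have $z\in M(x)$ and there is exactly one active index $\tau(z)$. With $c=c_{\tau(z)}$ and $A=A_{\tau(z)}$,*
$$\nabla\varphi(x)\,v=-\int c(v)\,d\sigma_x,\qquad \nabla^2\varphi(x)[v,v]=\inf_k I(k),\tag{6}$$
*where the infimum is over cylindrical fields and*
$$I(k)=\int\Big\{c(2v+k)\,\delta k-c(\partial_kk)+2c(v+k)\,c(\partial_ek)-A(v+k,v+k)\Big\}\,d\sigma_x.\tag{7}$$

For a single constraint, Assumption 2 follows from Assumption 1; in (iii), take $k=-c(v)e(z)$. The proof shows that $I$ is then constant. Theorem 2 therefore contains the Gaussian differentiability theorem of [20], with Hessian $I(0)$.

In the convex finite-dimensional case, take $e(z)=z$ and write $\Sigma=LL^{\mathsf T}$. Integration along rays turns (5) into
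$$\int\theta\,d\sigma_x=\int_{\{r(u)<\infty\}}\theta\big(r(u)Lu\big)\,r(u)f_m(r(u))\,du .$$
Here $du$ is the uniform probability on the sphere, $f_m$ is the chi density, and $r(u)$ is the exit radius of $M(x)$ in the direction $Lu$. Each $I(k)$ can thus be sampled from the same rays as the gradient.

Two examples with $\xi$ standard in $\mathbb R^2$ and $e=(1,1)$ show what changes for systems.

- Let $\varphi(x)=\mathbb P[\xi_1\le x_1,\ \xi_2\le x_2]$ and $v=(1,0)$. Then $I(0)$ exceeds the second derivative by $\Phi'(x_1)\Phi'(x_2)$, where $\Phi$ is the normal distribution function. The infimum is attained at $k=(1,0)$.
- The function $\mathbb P[\xi_1\le0,\ \xi_2\le0,\ \xi_1+\xi_2\le x]$ equals $1/4$ for $x\ge0$, and $1/4-x^2/(4\pi)+O(|x|^3)$ for $x<0$. It satisfies every assumption except 2(iii), which therefore cannot be dropped.

## 3 Proof of second-order differentiability

Assumption 1 is in force throughout this section. We may suppose that $u_i\in\Sigma Z^*$. Indeed, replace $u_i$ by $u_i'\in\Sigma Z^*$ with $\sum_i|u_i-u_i'|_H(1+|u_i|_H)\le1/2$. This preserves (3) and changes $[\cdot]$ by a factor of at most two. In particular, $|\ell(k)|\le2|k|_H[\ell]$ for $k\in H$.

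Put $Q_Nz=\sum_{i\le N}\hat u_i(z)u_i$. All moments of the Gaussian seminorm $|Q_N\xi|_0$ are bounded uniformly in $N$. For $k\in H$ we have $Q_Nk=\mathbb E[\hat k\,Q_N\xi]$, so $|Q_Nk|_0\le K|k|_H$. If $B$ is bilinear and $|B(k,k')|\le b|k|_0\|k'\|$, then
$$\Big|\sum_{i\le N}B(u_i,u_i)\Big|=|\mathbb E\,B(Q_N\xi,\xi)|\le bK\,(\mathbb E\|\xi\|^2)^{1/2}.\tag{8}$$

We now regularize $\varphi$. Choose finite sets $T_j\supset T_0$ that converge to $T$ in Hausdorff distance. Choose exponents $p_j\ge3$ with $p_j\to\infty$, $|T_j|^{1/p_j}\to1$ and $|T_j|^{2/p_j}\le2$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define
$$y_t=(1+g_t/\eta)_+,\qquad S_j=\sum_{t\in T_j}y_t^{p_j},\qquad\varphi_j(x)=\mathbb E\,\chi(S_j(x,\xi)).$$

If $x_j\to x$, then
$$\chi(S_j(x_j,\xi))\to\mathbf 1_{M(x)}(\xi)\quad\text{almost surely.}\tag{9}$$
The convergence is clear where $\max_tg_t(x,\cdot)\ne0$. Near a zero $z_0$, this maximum is strictly increasing in the direction $e(z_0)\in H$. Its zero set is therefore null, by Fubini's theorem and a countable covering.

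We omit $j$ when it is fixed. Put $\varrho=-\chi'(S)\ge0$ and $\dot S=DS(e)$. All integrands below vanish unless $1/2\le S\le1$. In that region $y_t\le1$ on $T_j$, and every $t\in T_j$ with $y_t>0$ gives a triple in $\mathcal N$. Sums over $t$ are restricted to these indices. Using $y_t\le 1$ and Hölder's inequality, we get
$$\sum_t y_t^{p-1}\ge\tfrac12,\qquad\sum_t y_t^{p-2}\le2.\tag{10}$$
In particular, $\dot S\ge p/(\eta\Lambda)$. Define the weights
$$\lambda_t=\frac{p\,y_t^{p-1}\dot g_t}{\eta\,\dot S},\qquad\omega_t=\frac{p(p-1)\,y_t^{p-2}\dot g_t^{\,2}}{\eta^2\,\dot S}.$$
The $\lambda_t$ sum to one, and we write $\bar f=\sum\lambda_tf_t$. Thus $\bar c=DS/\dot S$. Let $\bar A$ be given by (4) with $c_t$ and $D^2g_t/\dot g_t$ replaced by their averages; it is moderate, uniformly in $j$. The effect of the kinks is carried by the positive semidefinite form
$$\Gamma(V,W)=\sum_t\omega_t\,(c_t-\bar c)(V)\,(c_t-\bar c)(W),\qquad \operatorname{tr}\Gamma:=\sum_i\Gamma(u_i,u_i)=\sum_t\omega_t[c_t-\bar c]^2 .$$
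Let $\sigma=\sigma_{j,x}$ be the measure with density $\varrho\dot S$ with respect to the law of $\xi$, and let $\kappa=\kappa_{j,x}=(\operatorname{tr}\Gamma)\,\sigma$. Since $\varrho\dot S=-\partial_e\chi(S)$, identity (2) gives
$$\int\theta\,d\sigma=\mathbb E\big[\chi(S)(\partial_e\theta-\theta\,\delta e)\big]\tag{11}$$
for every test function $\theta$.

**Lemma 1 (Regularized Hessian).** *For a test function $\theta$ and constant vectors $V\in\mathbb R^n\times Z$ and $k\in\Sigma Z^*$,*
$$\int\theta\,(\Gamma+\bar A)(V,k)\,d\sigma=\int\bar c(V)\big(\theta\hat k-\partial_k\theta+\bar c(k)\,\partial_e\theta\big)\,d\sigma.\tag{12}$$
*The function $\varphi_j$ is $C^2$, with $\nabla\varphi_j(x)v=-\int\bar c(v)\,d\sigma$. For every cylindrical field $k$,*
$$\nabla^2\varphi_j(x)[v,v]=I_j(k)-\int\Gamma(v+k,v+k)\,d\sigma,\tag{13}$$
*where $I_j(k)$ is (7) with $\bar c,\bar A,\sigma_{j,x}$ in place of $c,A,\sigma_x$.*

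*Proof.* For fixed $j$, the functions differentiated below have moderate derivatives. This justifies differentiation under the expectation and the use of (2).

For constant vectors $V,W$, put $V'=V-\bar c(V)e$ and $W'=W-\bar c(W)e$. We expand $\partial_e\big(\varrho\,DS(V)DS(W)/\dot S\big)$, using $\partial_e\dot S=D^2S[e,e]+DS(\partial_ee)$, and obtain
$$\partial_W\big(\varrho\,DS(V)\big)=\partial_e\big(\varrho\dot S\,\bar c(V)\bar c(W)\big)+\varrho\,D^2S[V',W']+\varrho\dot S\,\bar c(V)\bar c(W)\,\bar c(\partial_ee).$$
Since $Dg_t(V')=\dot g_t\,(c_t-\bar c)(V)$, the definition of $S$ gives
$$\frac{D^2S[V',W']}{\dot S}=\sum_t\lambda_t\frac{D^2g_t[V',W']}{\dot g_t}+\Gamma(V,W).$$
Multiplying by $\theta$ and integrating the $\partial_e$ term by parts yields
$$\mathbb E\big[\theta\,\partial_W(\varrho\,DS(V))\big]=\int\big\{\theta\,(\Gamma+\bar A)(V,W)-\bar c(V)\bar c(W)\,\partial_e\theta\big\}\,d\sigma .$$
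For $W=k$, a further integration by parts on the left gives (12). For $V=W=v$ and $\theta=1$, we get
$$\nabla^2\varphi_j(x)[v,v]=-\int(\Gamma+\bar A)(v,v)\,d\sigma.$$

Now let $k=\sum\theta_ik_i$. Sum (12) over the triples $(\theta_i,v,k_i)$, and then over the triples $(\theta_i\theta_l,k_l,k_i)$. This gives
$$\int(\Gamma+\bar A)(v,k)\,d\sigma=\int\bar c(v)\big(\delta k+\bar c(\partial_ek)\big)\,d\sigma,$$
$$\int(\Gamma+\bar A)(k,k)\,d\sigma=\int\big(\bar c(k)\,\delta k-\bar c(\partial_kk)+2\bar c(k)\bar c(\partial_ek)\big)\,d\sigma .$$
Expanding $(\Gamma+\bar A)(v+k,v+k)$ proves (13). ∎

The weights $\omega_t$ may be of order $p_j$, so $\Gamma$ need not stay bounded as $j$ grows. The next lemma bounds the integral of its trace.

**Lemma 2 (Trace bound).** *For each $a>0$, the integrals $\int e^{a\|z\|}d\sigma$ and $\int e^{a\|z\|}d\kappa$ are bounded uniformly in $j$ and $x$. For every test function $\theta\ge0$,*
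$$\int\theta\,d\kappa\le C\Big(\int\theta^2d\sigma\Big)^{1/2}+\int\Lambda\,\|D\theta\|\,d\sigma,\tag{14}$$
*where $\|D\theta\|=\sup\{|\partial_k\theta|:k\in H,\ \|k\|\le1\}$.*

*Proof.* Apply (11) to $e^{a\|z\|}(1+|Q_Nz|_0)^2$. The bound $|Q_Ne|_0\le K|e|_H\le\Lambda$ and Fernique's theorem give
$$\sup_{j,x,N}\int e^{a\|z\|}(1+|Q_Nz|_0)^2\,d\sigma<\infty.\tag{15}$$
Next take $V=k=u_i$ in (12) and sum over $i\le N$:
$$\int\theta\sum_{i\le N}\Gamma(u_i,u_i)\,d\sigma=\int\Big\{\theta\,\bar c(Q_Nz)+\sum_{i\le N}B(u_i,u_i)\Big\}\,d\sigma,$$
where
$$B(k,k')=\bar c(k)\big(\bar c(k')\,\partial_e\theta-\partial_{k'}\theta\big)-\theta\bar A(k,k').$$
At each point where it exists, extend the derivative of $\theta$ from $H$ to $Z$ without increasing its norm. By Assumption 1,
$$|B(k,k')|\le\Lambda(\theta+\|D\theta\|)\,|k|_0\|k'\|.$$
By (8), the integrand on the right is at most $\Lambda\theta(1+|Q_Nz|_0)+\Lambda\|D\theta\|$. The Cauchy–Schwarz inequality, (15) and monotone convergence in $N$ give (14). Taking $\theta=e^{a\|z\|}$ gives the moment bound for $\kappa$. ∎

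We now transfer this bound from the noise to other directions.

**Lemma 3 (Comparison with the trace).** *Let $1/2\le S(x,z)\le1$ and $N\subset T$. Suppose that $|\ell(V)|\le L[\ell]$ for all difference forms at $(x,z)$ with $s,t\in N$. Then*
$$\Gamma(V,V)\le\Lambda\Big(L^2\operatorname{tr}\Gamma+\|V\|^2\sum_{t\notin N}\omega_t\Big),$$
*with $\Lambda$ independent of $j,V,L,N$.*

*Proof.* By (10), $y_s\sum_ty_t^{p-2}\le4\sum_ty_t^{p-1}$. Since $1/\Lambda\le\dot g_t\le\Lambda$, it follows that
$$\lambda_s\sum_t\omega_t\le\Lambda\,\omega_s .\tag{16}$$
Jensen's inequality gives
$$\Gamma(V,V)\le\sum_{s,t}\omega_t\lambda_s\,\big((c_t-c_s)(V)\big)^2 .$$
The form $c_t-c_s$ is a multiple of a difference form. The pairs with $s,t\in N$ therefore contribute at most
$$L^2\sum_{s,t}\omega_t\lambda_s[c_t-c_s]^2=L^2\sum_t\omega_t\Big([c_t-\bar c]^2+\sum_s\lambda_s[c_s-\bar c]^2\Big)\le\Lambda L^2\operatorname{tr}\Gamma,$$
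where the last step uses (16). Again by (16), the other pairs have total weight at most $\Lambda\sum_{t\notin N}\omega_t$. Each of their squared differences is at most $\Lambda\|V\|^2$. ∎

*Proof of Theorem 1.* Assumption 2(i) and Lemma 3 with $N=T$ give $\Gamma(v,v)\le\Lambda|v|^2\operatorname{tr}\Gamma$. By (13) with $k=0$ and Lemma 2, the Hessians of the $\varphi_j$ are uniformly bounded on $U$, with a bound of the stated kind. Their gradients are uniformly bounded too. Since $\varphi_j\to\varphi$ by (9), the Arzelà–Ascoli theorem concludes the proof. ∎

To make the Hessians converge, we first show that several independent constraints are rarely active together.

**Lemma 4 (Multiple contacts).** *Let $z_0\in M(x)$ have active indices $t_1,\dots,t_r$, with $r\ge2$, whose derivatives are linearly independent on $H$. Then there are an open ball $O$ centered at $z_0$ and compact neighbourhoods $N_i$ of $t_i$ such that*
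$$G(z)=\Big(\max_{t\in N_i}g_t(x,z)\Big)_{i\le r}$$
*is Lipschitz on $O$ and, for all $j$, $x'\in U$ and $\varepsilon>0$,*
$$\sigma_{j,x'}\{z\in O:|G(z)|\le\varepsilon\}\le C\varepsilon^{r-1}.$$

*Proof.* Put $e_0=e(z_0)$. Choose an $r$-dimensional subspace $E\subset H$ that contains $e_0$ and on which the forms $Dg_{t_i}(x,z_0)$ are independent. If $O$ and the $N_i$ are small, then on each slice $O\cap(z+E)$ the map $G$ differs from this invertible linear map by a map with small Lipschitz constant. The part of the slice where $|G|\le\varepsilon$ therefore has diameter at most $C\varepsilon$.

Shrink $O$ so that $Dg_t(e_0)\ge\dot g_t/2$ for all triples of $\mathcal N$ with $z\in O$. On $O$ we then have
$$0\le\varrho\dot S\le-2\,\partial_{e_0}\chi(S).$$
Hence the integral of $\varrho\dot S$ over any segment of $O$ parallel to $e_0$ is bounded by a constant. Within a slice, the segments that meet $\{|G|\le\varepsilon\}$ have transversal volume at most $C\varepsilon^{r-1}$. The conditional densities of $\xi$ on the translates of $E$ are uniformly bounded, so the estimate follows. ∎

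Let $Z_r(x)$ be the set of points of $M(x)$ of rank at least $r$. The configurations $(z_0,t_1,\dots,t_r)$ of Lemma 4 form a subset of the separable metric space $Z\times T^r$. Thus $Z_r(x)$ is covered by countably many sets
$$\{z\in\tfrac12O:\ G(z)=0\},\tag{17}$$
where $\frac12O$ is the concentric ball of half the radius.

**Lemma 5 (Passage to the limit).** *Let Assumption 2(ii) hold, let $x_j\to x\in U$, and write $\sigma_j=\sigma_{j,x_j}$ and $\kappa_j=\kappa_{j,x_j}$.*

*(a) Both sequences are tight, and $\sigma_j$ converges weakly to the unique measure $\sigma_x$ satisfying (5).*

*(b) For $\sigma_x$-almost every $z$, we have $z\in M(x)$ and there is a unique active index $\tau(z)$. If $f^1,f^2,f^3$ are continuous and moderate on $\mathcal N$, then*
$$\int\bar f^1\bar f^2\bar f^3\,d\sigma_j\to\int(f^1f^2f^3)(x,z,\tau(z))\,d\sigma_x(z).$$

*(c) Every weak limit point of $(\kappa_j)$ is concentrated on $M(x)\setminus Z_3(x)$.*

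*Proof.* (a) For a compact set $\mathcal K\subset Z$ and $0<\varepsilon<1$, let $\theta=\min(1,\operatorname{dist}(\cdot,\mathcal K)/\varepsilon)$. This function vanishes on $\mathcal K$, and so does its derivative wherever it exists there. By (11) and (14),
$$\int\theta\,d\sigma_j\le\frac C\varepsilon\,\mathbb P[\xi\notin\mathcal K]^{1/2},\qquad\int\theta\,d\kappa_j\le\frac C\varepsilon\,\sigma_j(Z\setminus\mathcal K)^{1/2}.$$
For every $\varepsilon$, the first inequality provides a compact set whose $\varepsilon$-neighbourhood carries all but $\varepsilon$ of every $\sigma_j$. Since $Z$ is complete, $(\sigma_j)$ is tight. The second inequality then shows in the same way that $(\kappa_j)$ is tight. By (9) and (11), every limit point of $(\sigma_j)$ satisfies (5), which determines it.

(b) Consider the tight measures $\sigma_j(dz)\lambda_{t_1}\lambda_{t_2}\lambda_{t_3}$ on $Z\times T^3$. Near a point outside $M(x)$, we have $S_j>1$ for large $j$, so they vanish there. If $g_{t_0}(x,z_0)<0$, the mass with $(z,t_i)$ near $(z_0,t_0)$ is at most $C|T_j|p_j(1-b)^{p_j-1}$ for some $b>0$, and this tends to zero. Every limit point is therefore concentrated where $z\in M(x)$ and all three indices are active.

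Apply Lemma 4 with $r=2$ to the open sets $\{z\in O:|G|<\varepsilon\}$. With the covering (17), this gives $\sigma_x(Z_2(x))=0$. By Assumption 2(ii), the active index is unique $\sigma_x$-almost everywhere. The only limit point is thus the image of $\sigma_x$ under $z\mapsto(z,\tau(z),\tau(z),\tau(z))$. The integrals converge because $\mathcal N$ is relatively closed and Lemma 2 gives uniform integrability.

(c) As in (b), a limit point does not charge the complement of $M(x)$. Take $O$ and $G$ from Lemma 4 with $r=3$. Let $\theta_0$ be a Lipschitz cutoff supported in $O$ and equal to one on $\frac12O$. Applying (14) to $\theta=\theta_0\,(1-|G|/\varepsilon)_+$ gives
$$\int\theta\,d\kappa_j\le C(\varepsilon^2)^{1/2}+C\varepsilon^{-1}\varepsilon^2\le C\varepsilon .$$
Hence the sets (17) with $r=3$ are null for every limit point. ∎

*Proof of Theorem 2.* Let $x_j\to x$ and fix $v$. The integrand of $I_j(k)$ is a sum of products of at most three averages of continuous moderate functions. Lemma 5(b) therefore gives $I_j(k)\to I(k)$ for every cylindrical field $k$. Since $\Gamma\succeq0$, identity (13) yields
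$$\limsup_j\nabla^2\varphi_j(x_j)[v,v]\le\inf_kI(k).$$

For the opposite inequality, pass to a subsequence that realizes the lower limit and along which $\kappa_j\to\kappa_\infty$ weakly. By (13), it suffices to find, for every $\varepsilon>0$, a cylindrical field $k$ such that
$$\limsup_j\int\Gamma(v+k,v+k)\,d\sigma_j\le C\varepsilon^2,\tag{18}$$
with $C$ independent of $\varepsilon$.

Let $z_0\in M(x)\setminus Z_3(x)$. Assumption 2(iii) provides a constant vector $k_*$ and a neighbourhood $N$ of the active set. By density we may take $k_*\in\Sigma Z^*$. On a small ball $O_*$ around $z_0$, and for large $j$, we have $y_t\le1-b$ for $t\notin N$, with some $b>0$. Therefore
$$\sum_{t\notin N}\omega_t\le C|T_j|p_j(1-b)^{p_j-2}\to0$$
uniformly on $O_*$. We apply Lemma 3 with this $N$ on $O_*$. Elsewhere we apply it with $N=T$ and $L=\Lambda|v|+2|k_*|_H$. The result is
$$\Gamma(v+k_*,v+k_*)\le\Lambda\big(\varepsilon^2+C_*\mathbf 1_{Z\setminus O_*}\big)\operatorname{tr}\Gamma+o(1).\tag{19}$$
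Here $o(1)$ is uniform in $z$, and $\Lambda$ does not depend on $z_0$ or $\varepsilon$. We fix $\Lambda$ large enough that (19) also holds for the triple $(k_0,O_0,C_0)=(0,\emptyset,1)$.

By separability and Lemma 5(c), finitely many of these balls $O_1,\dots,O_J$ cover $Z$ except for a set $E_0$ with $\int_{E_0}\Lambda\,d\kappa_\infty\le\varepsilon^2$. Let $k_i$ and $C_i$ be the corresponding vectors and constants, and partition $Z\setminus E_0$ into Borel sets $E_i\subset O_i$.

The Borel σ-algebra of $Z$ is generated by countably many continuous linear forms. We can therefore approximate $(\mathbf 1_{E_0},\dots,\mathbf 1_{E_J})$ in $L^1(\Lambda\kappa_\infty)$ by a smooth cylindrical map $(\theta_0,\dots,\theta_J)$ with bounded derivative and values in the unit simplex. We choose it so that
$$\sum_iC_i\int_{Z\setminus O_i}\theta_i\Lambda\,d\kappa_\infty\le2\varepsilon^2 .$$
Put $k=\sum\theta_ik_i$. By convexity,
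$$\Gamma(v+k,v+k)\le\sum_i\theta_i\,\Gamma(v+k_i,v+k_i).$$
The coefficients of $\operatorname{tr}\Gamma$ in (19) are moderate and upper semicontinuous. Weak convergence and Lemma 2 thus bound the left side of (18) by $\varepsilon^2\int\Lambda\,d\kappa_\infty+2\varepsilon^2$. This proves (18).

We have shown that $\nabla^2\varphi_j(x_j)[v,v]\to\inf_kI(k)$ whenever $x_j\to x$. By polarization, the Hessians converge along every convergent sequence to a limit that depends only on $x$. They therefore converge locally uniformly to a continuous limit. The gradients do the same by Lemma 5(b), and $\varphi_j\to\varphi$. Hence $\varphi$ is $C^2$ and (6) holds. ∎

The proof also shows that the smoothed and discretized functions $\varphi_j$ converge to $\varphi$ in $C^2$ on compact subsets of $U$.

## 4 Examples and extensions

In this section $T\subset\mathbb R^d$. For $0<\beta\le1$ and $N\subset T$, let $\|f\|_{\beta,N}$ be the sum of the supremum norm and the $\beta$-Hölder seminorm of $f$ on $N$. All three applications rest on the following criterion.

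**Lemma 6 (Hölder criterion).** *Let Assumption 1 hold. Suppose that $\|t\mapsto Dg_t(v)\|_{\beta,T}\le\Lambda|v|$ at all $(x,z)$ occurring in $\mathcal N$, and that every difference form satisfies*
$$|1-\mu|+|s-t|^\beta\le\Lambda\,[Dg_s-\mu Dg_t].\tag{20}$$
*Then Assumptions 2(i) and 2(ii) hold. Assumption 2(iii) holds at $(x,z)$ if, for every $v$ and $\varepsilon$, there are $k\in H$ and a neighbourhood $N$ of the active set such that $\|t\mapsto Dg_t(v+k)\|_{\beta,N}\le\varepsilon$ near $(x,z)$.*

*Proof.* Parts (i) and (iii) follow from
$$|f(s)-\mu f(t)|\le\|f\|_{\beta,N}\big(|1-\mu|+|s-t|^\beta\big).$$
If two active derivatives are proportional on $H$, their ratio is positive by Assumption 1(ii). Then (20) forces $s=t$. ∎

### 4.1 Convex systems with finite-dimensional noise

Let $\xi$ be nondegenerate in $\mathbb R^m$, and let $T$ be a compact subset of a cube $Q$. Suppose that $g_t$ is defined for $t\in Q$, and that $\partial_tDg_t$ exists and is jointly continuous.

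**Theorem 3.** *Suppose that for every $x\in U$ the functions $g_t(x,\cdot)$, $t\in T$, are convex, that $g_t(x,0)<0$, and that $M(x)$ is bounded. Suppose also that at every $z\in M(x)$:*

*(a) the gradients $\nabla_zg_t$ at any three distinct active indices are linearly independent;*

*(b) for any set of one or two active indices, the vectors $\nabla_zg_t,\ \partial_{t_1}\nabla_zg_t,\dots,\partial_{t_d}\nabla_zg_t$ at these indices are jointly linearly independent, where the $t$-derivatives are omitted at isolated points of $T$.*

*Then $\varphi$ is $C^2$ on $U$, and (6) holds with $e(z)=z$.*

For finite $T$, conditions (a) and (b) say only that any three or fewer active gradients are independent. This is the second-order counterpart of the rank-two condition of [17].

*Proof.* We work near a point $\bar x$. Choose a sphere that encloses $M(\bar x)$. By compactness, there is a finite set $T_0$ such that $\max_{T_0}g_t(x,\cdot)>0$ on this sphere for $x$ near $\bar x$. By convexity, all $z$ occurring in $\mathcal N$ lie inside the sphere. Assumption 1 thus holds for small $\eta$, with $e(z)=z$.

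We claim that (20) holds with $\beta=1$, after shrinking $\eta$ and the neighbourhood of $\bar x$ and enlarging $T_0$. Otherwise there are $x_j\to\bar x$, $z_j\to z\in M(\bar x)$, numbers $\mu_j>0$, and indices $s_j\to s$, $t_j\to t$ with $s,t$ active, such that
$$|\nabla_zg_{s_j}-\mu_j\nabla_zg_{t_j}|<j^{-1}\big(|1-\mu_j|+|s_j-t_j|\big).$$
If $s\ne t$, then (b) bounds the left side below by a positive multiple of $1+\mu_j$, a contradiction. If $s=t$, the vector on the left equals
$$(1-\mu_j)\nabla_zg_{t_j}+\partial_t\nabla_zg_{t_j}\,(s_j-t_j)+o(|s_j-t_j|),$$
which again contradicts (b). At an isolated point, $s_j=t_j$ for large $j$.

At a point of rank at most two, (a) leaves at most two active indices. By (b), some $k$ makes $t\mapsto Dg_t(v+k)$ vanish at these indices, together with its gradient at the non-isolated ones. This function has small Lipschitz norm on a small neighbourhood of them in $T$, and that remains true near $(x,z)$. Lemma 6 and Theorem 2 apply. ∎

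### 4.2 Random fields and the critical Hölder exponent

Let $Q=[0,1]^d$, and let $\xi$ be a centered Gaussian field on $Q$ with values in $\mathbb R^q$. We say that $\xi$ has *regularity* $\nu>0$ if $H$ contains the Sobolev space $H^{\nu+d/2}(Q;\mathbb R^q)$ and the paths belong to $C^\gamma$ for every $\gamma<\nu$. Matérn fields of smoothness $\nu$ are the standard example. For a compact set $T\subset Q$, consider
$$\varphi(x)=\mathbb P\big[F(x,t,\xi(t))\le0\text{ for all }t\in T\big].\tag{21}$$

We assume that $F(x,t,y)$ and its derivatives $DF$ and $D^2F$ in $(x,y)$ are jointly continuous. We also assume the following, uniformly in $x\in U$.

- **(F1)** For every $R\ge1$, on $Q\times\{|y|\le R\}$ we have $|D^2F|\le Ce^{CR}$ and $\|DF(x,\cdot,\cdot)\|_{C^\alpha}\le Ce^{CR}$.
- **(F2)** There are $e_0\in\mathbb R^q$ and $\vartheta\in\{0,1\}$ such that $\nabla_yF\cdot(e_0+\vartheta y)\ge C^{-1}e^{-C|y|}$ whenever $-\eta\le F\le0$.

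With $\vartheta=0$, condition (F2) expresses monotonicity. With $\vartheta=1$ and $e_0=0$, it holds whenever $F$ is convex in $y$ and $F(x,t,0)\le-2\eta$. It therefore covers two-sided reservoir bounds with a strictly feasible mean, and continuum versions of the chi-squared and lognormal examples of [20].

**Theorem 4 (Critical exponent).** *Let $\xi$ have regularity $\nu$.*

*(a) If (F1) and (F2) hold with $\alpha>\min(\nu,2)/2$, then the function (21) is $C^2$ on $U$.*

*(b) Let $q=1$, $T=Q$ and $0<\alpha<\min(\nu,2)/2$. There is $f\in C^\alpha(Q)$ such that the function (21) with $F=y+xf(t)-1$ is not twice differentiable at $x=0$. This $F$ satisfies (F1) and (F2).*

*Proof of (a).* We may decrease $\alpha$. If $\nu<2$, we arrange that $\nu/2<\beta<\alpha<\min(\nu,1)$. If $\nu\ge2$, we arrange that $\beta=1<\alpha<2$.

*The space.* Choose $b\ge0$ in $C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For $l\ge0$, $m\in\{0,\dots,2^l\}^d$ and the coordinate vectors $\mathbf e_i$ of $\mathbb R^q$, put
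$$b_{lmi}(t)=b(2^lt-m)\,\mathbf e_i .$$
The inclusion of the Sobolev space in $H$ is continuous by the closed graph theorem, so scaling gives $|b_{lmi}|_H\le C2^{l\nu}$.

Let $Z$ be the product of $\ell^2$ with the closure of the smooth functions in $C^\alpha$. We adjoin to $\xi$ the sequence $(2^{-l(\nu+d)}\hat b_{lmi})\in\ell^2$. This leaves $H$ unchanged up to isometry, and makes $b_{lmi}$ the image under $\Sigma$ of a form of norm at most $2^{l(\nu+d)}$. The constraints depend only on the function component, which we still denote by $z$. Let $|\cdot|_0$ be the supremum norm of that component. Assumption 1(i) follows from (F1).

*The outward field.* Choose $\gamma<\min(\alpha,1)$ and an even integer $P>d/\gamma$. Put
$$R(z)=\big(1+\|z\|_{W^{\gamma,P}}^P\big)^{1/P},\qquad J_lz=\sum_{m,i}z_i(2^{-l}m)\,b_{lmi}.$$
The function $R$ is smooth and Lipschitz on $Z$. Sobolev embedding gives $\|z\|_\infty\le CR(z)$ and $\|J_lz-z\|_\infty\le C2^{-l(\gamma-d/P)}R(z)$. With $\zeta$ a one-dimensional version of $b$, set
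$$e(z)=e_0+\vartheta\sum_{l\ge0}\zeta\big(aR(z)-l\big)J_lz .$$
Only the levels with $|l-aR(z)|<1$ occur, so $e$ is a regular field. By taking $a$ large, we can make $\|e(z)-e_0-\vartheta z\|_\infty\le C'^{-1}e^{-C'\|z\|_\infty}$ for any prescribed $C'$. Assumption 1(ii) then follows from (F1) and (F2).

*The probing sequence.* If $\beta=1$, take an orthonormal basis of $H$. If $\beta<1$, interlace such a basis with the functions $2^{-l\beta}b_{lmi}$. The contribution of level $l$ to any sum in (3) has supremum norm at most $q\,2^{-2l\beta}\max_{m,i}|\hat b_{lmi}|$. The $L^2$ norm of this quantity is at most
$$C\sqrt{l+1}\;2^{l(\nu-2\beta)}.$$
These bounds are summable because $2\beta>\nu$, so the sequence is probing.

*The pair conditions.* Put $n_t=\nabla_yF(x,t,z(t))$ and $f_t=\nabla_xF(x,t,z(t))\cdot v$. By (F1), both have moderate $C^\alpha$ norms. By (F2), $|n_t|\ge1/\Lambda$ on $\mathcal N$. A difference form acts on $H$ by
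$$\ell(k)=n_s\cdot k(s)-\mu\,n_t\cdot k(t).$$

Suppose that $s\ne t$. If $\beta<1$, take the least $l$ with $2^{1-l}\le|s-t|_\infty$. Some bump of level $l$ is at least $2^{-d}$ at $s$ and vanishes at $t$. If $\beta=1$, test $\ell$ on affine functions that vanish at $t$. In both cases,
$$|n_s|\,|s-t|^\beta\le C[\ell].$$
Testing on constants gives $|n_s-\mu n_t|\le C[\ell]$. Since
$$|1-\mu|\,|n_t|\le|n_s-\mu n_t|+\Lambda|s-t|^\beta,$$
we obtain (20).

Finally, fix $x$ and $z\in M(x)$. There is $k_0\in C^\alpha(Q;\mathbb R^q)$ that equals $-fn/|n|^2$ on a neighbourhood $N$ of the active set. Since $\beta<\alpha$, we can approximate it in the $\beta$-Hölder norm by a smooth $k\in H$. Then $Dg_t(v+k)=f_t+n_t\cdot k(t)$ has small norm $\|\cdot\|_{\beta,N}$. The pair $(f,n)$ is locally bounded in $C^\alpha$, and it depends continuously on $(x,z)$ in the supremum norm. By interpolation it also depends continuously on $(x,z)$ in the $\beta$-Hölder norm, so the estimate persists nearby. Lemma 6 and Theorem 2 apply. ∎

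*Proof of (b).* Let $f(t)=\sum_{l\ge0}B^{-l\alpha}\cos(B^lt_1)$, which belongs to $C^\alpha$. On an interval of length $2\pi B^{-l}$, the $l$-th term oscillates by $2B^{-l\alpha}$. The other terms together oscillate by at most
$$B^{-l\alpha}\Big(\frac{2\pi}{B^{1-\alpha}-1}+\frac2{B^\alpha-1}\Big).$$
For large $B$, the oscillation of $f$ on every ball of small radius $r$ is therefore at least $b_0r^\alpha$, with $b_0>0$.

Since the constants belong to $H$, we can write $\xi=\xi^\circ+\varsigma X$, where $\varsigma>0$ and $X$ is a standard normal variable independent of $\xi^\circ$. Put $Y(x)=\max_Q(\xi^\circ+xf)$. Then
$$\varphi(x)=\mathbb E\,\Phi\big((1-Y(x))/\varsigma\big).$$
The function $Y$ is convex and $\|f\|_\infty$-Lipschitz. With $\Delta=Y(x)+Y(-x)-2Y(0)\ge0$, Taylor's formula gives
$$\varphi(x)+\varphi(-x)-2\varphi(0)=-\varsigma^{-1}\,\mathbb E\big[\Phi'\big((1-Y(0))/\varsigma\big)\,\Delta\big]+O(x^2).\tag{22}$$

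Choose $\gamma\ne1$ with $2\alpha<\gamma<\min(\nu,2)$. The law of $\xi$ is equivalent to its translate by any multiple of a smooth interior bump, so $\xi$ has an interior maximizer with positive probability. Hence there are $r_0$ and $R$ such that, with positive probability, $\|\xi^\circ\|_{C^\gamma}\le R$ and $\xi^\circ$ has a maximizer at distance at least $r_0$ from $\partial Q$.

On this event, $\xi^\circ\ge Y(0)-Cr^\gamma$ on the ball of radius $r\le r_0$ around the maximizer. When $\gamma>1$, this uses the vanishing of the gradient there. Thus, for $x>0$,
$$\Delta\ge b_0xr^\alpha-2Cr^\gamma .$$
We take $r$ to be a small multiple of $x^{1/(\gamma-\alpha)}$. The right side of (22) is then at most $-b_1x^{\gamma/(\gamma-\alpha)}+O(x^2)$, with $b_1>0$. Since $\gamma/(\gamma-\alpha)<2$, the second difference quotient of $\varphi$ at $0$ tends to $-\infty$. ∎

### 4.3 A semilinear elliptic state constraint

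Our last example is nonlocal in the noise and in general nonconvex. Let $\Omega\subset\mathbb R^d$ be a bounded $C^2$ domain, and let $\max(d,2)<P<\infty$. Let $\psi\in C^2(\mathbb R)$ be nondecreasing with polynomially bounded second derivative, for instance $\psi(y)=y^3$. Given $f_1,\dots,f_n\in L^P(\Omega)$, let $y(x,z)$ solve
$$-\Delta y+\psi(y)=\sum_ix_if_i+z\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$

**Theorem 5.** *Let $\xi$ be centered Gaussian in $L^P(\Omega)$, with $H\supset C^r(\overline\Omega)$ for some integer $r$. For every compact $T\subset\Omega$ and every $\bar y\in C(T)$, the function*
$$\varphi(x)=\mathbb P[\,y(x,\xi)\le\bar y\text{ on }T\,]$$
*is $C^2$ on $\mathbb R^n$.*

The controls $f_i$ may be discontinuous and need not belong to $H$.

*Proof.* Let $U$ be a ball and $g_t=y(x,z)(t)-\bar y(t)$. We use standard elliptic theory [7, 14]. The solution map is $C^2$ into $W^{2,P}(\Omega)\subset C^1(\overline\Omega)$, and $\|y\|_\infty\le C(1+\|z\|)$. With $L=-\Delta+\psi'(y)$ under Dirichlet conditions,
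$$Dy(v+k)=L^{-1}\Big(\sum_iv_if_i+k\Big),\qquad D^2y[V,W]=-L^{-1}\big(\psi''(y)\,Dy(V)\,Dy(W)\big).$$
The $W^{2,P}$ norm of $y$ and the norm of $L^{-1}:L^P\to W^{2,P}$ grow polynomially in $\|z\|$. This gives Assumption 1(i) with $|\cdot|_0=\|\cdot\|$, and the Lipschitz bound required in Lemma 6.

Take $e\equiv1$, and adjoin the coordinate $\hat e$ to $\xi$ so that $e\in\Sigma Z^*$. Let $\zeta\in C_c^\infty(\Omega)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ near $T$. Since $L\zeta\le\Lambda$, the maximum principle gives $L^{-1}1\ge\zeta/\Lambda$. This is Assumption 1(ii).

Let $a$ be one of the functions $1,t_1,\dots,t_d$. The function $L(\zeta a)$ is compactly supported and has moderate Lipschitz norm. For any fixed $\varepsilon_0>0$, mollifying it at a scale $1/\Lambda$ gives $k_a\in H$ with
$$|k_a|_H\le\Lambda,\qquad\|L^{-1}k_a-a\|_{1,T}\le\varepsilon_0 .$$
For every difference form $\ell$, it follows that
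$$\Lambda[\ell]\ge\sum_a|\ell(k_a)|\ge\sum_a|a(s)-\mu a(t)|-(d+1)\varepsilon_0\big(|1-\mu|+|s-t|\big).$$
The sum on the right is at least a fixed positive multiple of $|1-\mu|+|s-t|$. So (20) holds with $\beta=1$ when $\varepsilon_0$ is small.

Finally, choose a smooth $k$ close to $-\sum_iv_if_i$ in $L^P$. Then $Dy(v+k)$ has small Lipschitz norm on $T$, uniformly near $(x,z)$. Lemma 6 and Theorem 2 conclude the proof. ∎
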